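\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\bm p}
\newcommand{\q}{\bm q}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Regret Bound for Primal-dual Learning\\ in Personalized Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sells a fixed stock over a finite season to several observable consumer types, and must learn their demand functions while it sets prices. Chen and Gallego designed a primal-dual learning algorithm for this problem and showed that its regret is $O((\log n)^{2+\delta}n^{-1/2})$ when demand and inventory are both scaled by $n$. We give a short, self-contained proof of this theorem, for their algorithm and under slightly weaker assumptions. One union bound handles all the estimation errors. One identity for the Lagrangian then locates the primal and dual estimators and also decomposes the regret. No regularity of the dual function, or of the prices that attain it, is needed.
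\end{abstract}

\section{Introduction}
An online seller of seats, rooms or seasonal goods can quote different prices to different groups of consumers. It seldom knows in advance how each group responds to price, so it has to experiment. All groups draw on one stock, which ties the experiments together: a unit sold cheaply to one group can no longer be sold to another.

\citet{cg} study this problem with $M$ consumer types and nonparametric demand. Their algorithm maintains shrinking intervals for the $M$ optimal prices and for the shadow price of inventory. Their main theorem bounds its regret by $C(\log n)^{2+\delta}n^{-1/2}$ in a market of size $n$, for any $\delta>0$. The power of $n$ is the best possible and does not depend on $M$. The proof takes ten lemmas and three propositions, and much of it is spent on conditional probabilities of nested events.

In this paper, we prove the same theorem by a much shorter argument. We use none of their intermediate results. The outside facts we need are the Karush--Kuhn--Tucker conditions, a Poisson tail bound, and the mean and variance formulas for a counting process.

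\subsection{Contributions and Insights}
Our contribution is the proof; the algorithm and the rate are due to Chen and Gallego.\footnote{We follow the arXiv version of their paper, including its numbering. It describes the grid for the dual variable both by its spacing and by its number of points, and the two descriptions disagree in the first phase. We use the spacing, as their proof does. See Section~\ref{sec:grid}.} Three observations make it short.
\begin{itemize}
\item \emph{Two price vectors locate the dual estimator.} The original proof approximates the dual function on a whole interval. It must therefore keep track of the optimal prices for every dual value in that interval. We instead evaluate the Lagrangian at one grid vector just above the optimal prices or one just below them. A single chain of inequalities then bounds both the dual and the primal error.
\item \emph{One event is enough.} Once every demand estimate is accurate, the behavior of the algorithm can be bounded deterministically. This includes the inventory left after learning, because past sales are a weighted sum of the same estimates.
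\item \emph{The identity behind learning also gives the regret.} The revenue rate is the Lagrangian at dual value zero. Hence one decomposition covers both sufficient and insufficient capacity.
\end{itemize}

\subsection{Literature Review}
Nonparametric demand learning with an inventory constraint was studied by \citet{besbes2009}, who compare a policy with the fluid benchmark of \citet{gvr}. For one consumer type, \citet{wang2014} attain the rate $n^{-1/2}$ up to logarithmic factors, and both papers show that no better power of $n$ is possible. Chen and Gallego adapt their schedule of shrinking price intervals from \citet{wang2014}.

A second stream treats networks of products and resources \citep{besbes2012,cjd}. The closest later results are those of \citet{mw2025}, who use an ellipsoid method, and \citet{mw2024}, who combine primal-dual gradient steps with demand balancing. Both reach the square-root rate up to logarithmic factors, even when demand is not separable across products. They concern different and more elaborate policies, so they do not give the theorem considered here. We know of no proof of that theorem other than the original one.

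Our argument borrows several ideas. From \citet{cg} we keep the expansion of revenue around the fluid solution, where all marginal revenues equal the shadow price. We also keep the device of ignoring the stock-out and charging for excess demand, which they attribute to \citet{lei2017}. Working on a single ``clean event'' is common in the bandit literature \citep{slivkins2019}. Our bound on the dual error is a local version of the classical bound on multipliers obtained from a strictly feasible point; see, e.g., \citet{nedic2009}. Converting an error in value into an error in the solution through quadratic growth is standard in perturbation analysis \citep{bonnans2000}.

\section{Problem Formulation}
In the market of size $n$, the firm starts with $nc$ units and sells during $[0,T]$. At time $t$ it posts a vector $\bm P(t)\in[0,p_\infty]^M$, and type-$m$ consumers request units according to a Poisson process with intensity $nd_m(P_m(t))$. Sales stop when the stock runs out. The firm knows $n$, $c$, $T$ and $M$, but not the functions $d_m$.

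\begin{assumption}\label{asp:demand}
Each $d_m:[0,p_\infty]\to[0,M_1]$ is strictly decreasing, and $d_m$ and $d_m^{-1}$ are $M_2$-Lipschitz. The function $r_m(\lambda)\triangleq\lambda d_m^{-1}(\lambda)$ is twice differentiable, with $0<M_3\le -r_m''\le M_4$.
\end{assumption}

\subsection{The Full-information Benchmark}
The fluid benchmark replaces random demand by its rate. Since $r_m$ is concave, constant rates are optimal. The benchmark revenue is therefore $nJ^D$, where
\begin{equation}\label{eq:fluid}
J^D\triangleq\max\Big\{T\sum_{m}r_m(\lambda_m):\ T\sum_m\lambda_m\le c,\ \lambda_m\in d_m([0,p_\infty])\Big\}.
\end{equation}
Let $\lambda_m^*=d_m(p_m^*)$ be the optimal rates, and let $z^*\ge0$ be the optimal dual variable of the inventory constraint.

\begin{assumption}\label{asp:range}
The firm knows an interval $[\underline p,\overline p]\subseteq[0,p_\infty]$ and a number $\overline z$ such that $p_m^*\in(\underline p,\overline p)$ for all $m$ and $z^*\in[0,\overline z]$.
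\end{assumption}

\subsubsection*{Primal-dual Formulation}
Define the \emph{slack} of a price vector and the Lagrangian, both per unit of time, by
\[
s(\p)\triangleq\frac cT-\sum_m d_m(p_m),\qquad L(\p,z)\triangleq\sum_m p_md_m(p_m)+z\,s(\p).
\]
Problem \eqref{eq:fluid} is concave with affine constraints, and each $\lambda_m^*$ is interior to its range. The Karush--Kuhn--Tucker conditions \citep[Section~5.5]{boyd2004} thus give
\begin{equation}\label{eq:kkt}
r_m'(\lambda_m^*)=z^*\ \text{ for all }m,\qquad s(\p^*)\ge0,\qquad z^*s(\p^*)=0.
\end{equation}
In particular $L^*\triangleq L(\p^*,z^*)=J^D/T>0$. Define the \emph{gap} $G(\p)\triangleq L^*-L(\p,z^*)$. Because $L$ is affine in $z$,
\begin{equation}\label{eq:id}
L(\p,z)=L^*-G(\p)+(z-z^*)\,s(\p).
\end{equation}
The analysis rests on this identity, together with the fact that the gap grows quadratically and the slack linearly as prices move away from $\p^*$. We write $\|\cdot\|$ for the maximum norm.

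\begin{proposition}\label{prop:shape}
Under Assumptions~\ref{asp:demand} and~\ref{asp:range}, there is $\kappa>0$ such that, for all price vectors $\p,\q$ and all $h\ge0$:
\begin{enumerate}
\item $\kappa\|\p-\p^*\|^2\le G(\p)\le\kappa^{-1}\|\p-\p^*\|^2$ and $|s(\p)-s(\q)|\le\kappa^{-1}\|\p-\q\|$.
\item If $p_m\ge p_m^*+h$ for all $m$, then $s(\p)\ge\kappa h$.
\item If $z^*>0$ and $p_m\le p_m^*-h$ for all $m$, then $s(\p)\le-\kappa h$.
\end{enumerate}
\end{proposition}

\subsection{The Learning Policy and the Target Regret}
A policy $\pi$ chooses $\bm P(t)$ from the prices and sales before time $t$. If its expected revenue is $J_n^\pi$, its regret is
\[
R_n^\pi\triangleq1-\frac{J_n^\pi}{nJ^D}.
\]
The target is $n^{-1/2}$ up to a logarithmic factor. Since $R_n^\pi\le1$, only large $n$ matters, and we assume throughout that $n$ is large. The threshold for $n$ and the bounds implied by $O(\cdot)$ and $o(\cdot)$ may depend on the problem instance and on the tuning constant $\epsilon$ below. They never depend on the phase or on the sample path.

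\section{The Primal-dual Learning Algorithm}\label{sec:alg}
This section restates the algorithm of \citet{cg}. Appendix~\ref{app:notation} matches our symbols with theirs.

\subsection{The Intuition}
The pair $(\p^*,z^*)$ is a saddle point of $L$. Each learning phase estimates $L$ on a grid of spacing about $h$, with an error of about $h^2$. This locates the saddle point to within $O(h)$, so the next phase can search a smaller region. Learning ends when the prices are known to within roughly $n^{-1/4}$, which makes the gap roughly $n^{-1/2}$. The slack may still be as large as $n^{-1/4}$. When inventory is scarce, the last phase cancels it by mixing a low and a high price vector.

\subsection{Description of the Algorithm}
There are $K$ phases. Phase $k<K$ has length $\tau_k$, and phase $K$ runs from $t_K\triangleq\sum_{k<K}\tau_k$ to $T$. Write $\ell\triangleq\log n$; the other parameters are given in Section~\ref{sec:par}. A \emph{test} of length $u$ posts a fixed vector $\p$ for $u$ units of time. It estimates $d_m(p_m)$ by $\hat d_m(p_m)$, the number of type-$m$ requests divided by $nu$. We write $\hat s$ and $\hat L$ for $s$ and $L$ computed from the estimates of the current phase.

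\paragraph{Phase $k<K$.} The firm holds price intervals $I_{m,k}$ and a dual interval $Z_k$, starting from $I_{m,1}=[\underline p,\overline p]$ and $Z_1=[0,\overline z]$.
\begin{enumerate}
\item Lay a grid of $N_k+1$ equally spaced prices across each $I_{m,k}$. Run $N_k+1$ tests of equal length, offering each type its $j$th price in the $j$th test. This defines $\hat L(\p,z)$ for every \emph{grid vector} $\p$, that is, every element of the product of the $M$ grids.
\item Lay a dual grid of spacing $O(h_k)$ across $Z_k$, starting at its left endpoint. Using all of $Z_k$ is also allowed. With $\p$ and $z$ restricted to the grids, choose
\begin{equation}\label{eq:est}
\hat z\in\operatorname*{argmin}_z\max_{\p}\hat L(\p,z),\qquad \hat{\p}\in\operatorname*{argmax}_{\p}\hat L(\p,\hat z).
\end{equation}
\item Let $I_{m,k+1}$ be the interval of length $\Delta_{k+1}$ centered at $\hat p_m$, intersected with $[\underline p,\overline p]$. Let $Z_{k+1}$ be the interval of length $\ell^{-2\epsilon}\Delta_{k+1}$ centered at $\hat z$, intersected with $[0,\overline z]$.
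\end{enumerate}

\paragraph{Phase $K$.} Set $p_m^l\triangleq\min I_{m,K}-\alpha$ and $p_m^u\triangleq\max I_{m,K}+\alpha$, projected onto $[0,p_\infty]$ if necessary. If $0\in Z_K$, post $\p^u$ until $T$.

Otherwise, test $\p^l$ and then $\p^u$, each for a time $\ell^{-\epsilon}$. Let $S(t)$ be the total number of requests up to time $t$, put $\hat X\triangleq ct_K/T-S(t_K)/n$, and solve
\begin{equation}\label{eq:theta}
\hat X+(T-t_K)\big(\theta\,\hat s(\p^l)+(1-\theta)\,\hat s(\p^u)\big)=0
\end{equation}
for $\theta$. This equates the estimated demand of phase $K$ with the stock $nc-S(t_K)$. Continue with $\p^l$ and finish with $\p^u$, so that, tests included, they are posted for $\theta(T-t_K)$ and $(1-\theta)(T-t_K)$ units of time. If no such schedule exists, the remaining time may be divided between the two vectors in any way.

\subsection{Choice of Parameters}\label{sec:par}
For a constant $\epsilon>0$, the parameters of Chen and Gallego are
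\begin{align*}
\Delta_k&=n^{-(1-(3/5)^{k-1})/4},& h_k&=\ell^{-3\epsilon}\Delta_{k+1},& N_k&=\lceil\Delta_k/h_k\rceil,\\
\tau_k&=\ell^{1+15\epsilon}n^{-1/2}\Delta_k^{-2},& \alpha&=\ell^{1+9\epsilon}n^{-1/4},& K&=\min\{k:\Delta_k\le\ell^{-\epsilon}\alpha\}.
\end{align*}
Since $\Delta_1=1$, every $I_{m,k}$ has length $O(\Delta_k)$, so the price grids also have spacing $O(h_k)$. We need two further consequences.

First, if $k<K$ then $n^{(3/5)^{k-1}/4}>\ell^{1+8\epsilon}\ge e$. Hence $(5/3)^{k-1}<\ell$, and $K=O(\log\ell)$. For such $k$ we also have $\tau_k<\ell^{-1-\epsilon}$ and $\tau_k\Delta_k^2=\ell^{-1-3\epsilon}\alpha^2$. Summing over $k$,
\begin{equation}\label{eq:sched}
t_K=o(1),\qquad\sum_{k<K}\tau_k\Delta_k^2=o(\alpha^2).
\end{equation}
Second, $\Delta_{k+1}^5=n^{-1/2}\Delta_k^3$ and $N_k+1\le3\Delta_k/h_k$. The length $u=\tau_k/(N_k+1)$ of a test in phase $k<K$ therefore satisfies
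\begin{equation}\label{eq:length}
\frac{\ell}{nu}\le\frac{3\ell^{-15\epsilon}n^{-1/2}\Delta_k^3}{h_k}=3h_k^4.
\end{equation}

\section{Analysis}
We show that the regret is $O(\alpha^2)$. Assumptions~\ref{asp:demand} and~\ref{asp:range} are in force, and the proofs are in Appendix~\ref{app:proofs}.

Let the algorithm run until $T$ as though every request could be served. From now on, $\bm P(t)$ and $S(t)$ refer to this run. The real system follows it until the stock is gone, and so serves its first $\lfloor nc\rfloor$ requests. Define the cumulative slack
\[
X(t)\triangleq\int_0^t s(\bm P(v))\,dv.
\]
Up to Poisson noise, $nX(T)$ is the final inventory, and a negative value means excess demand. Setting $z=0$ in \eqref{eq:id} leads to the following decomposition, in which $x^-\triangleq\max\{-x,0\}$.

\begin{lemma}\label{lem:regret}
$\displaystyle J^D-\frac{J_n^\pi}{n}\le\E\Big[\int_0^TG(\bm P(t))\,dt+z^*X(T)+p_\infty X(T)^-\Big]+O(n^{-1/2})$.
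\end{lemma}

We bound the quantity in brackets on a single event. Put $A\triangleq M_1+4$. Let $\mathcal E$ be the event that every estimate $\hat d_m$ made in a phase $k<K$ has error at most $2Ah_k^2$, and every estimate made in phase $K$ has error at most $A\alpha^2$.

\begin{lemma}\label{lem:event}
$\PR(\mathcal E^c)\le2M/n$.
\end{lemma}

No further probability estimate is needed. The next lemma is the main step. It says that the intervals never lose the saddle point, and that the optimal prices stay inside them with a margin. The margin provides grid vectors on both sides of $\p^*$. If $\hat z$ were much too high, the upper vector would make the last term of \eqref{eq:id} large, and $\hat z$ could not be the minimizer in \eqref{eq:est}. The lower vector rules out a $\hat z$ that is much too low.

\begin{lemma}\label{lem:intervals}
On $\mathcal E$, for all $k\le K$ and all $m$,
\[
z^*\in Z_k\qquad\text{and}\qquad[p_m^*-\ell^{-\epsilon}\Delta_k,\ p_m^*+\ell^{-\epsilon}\Delta_k]\subseteq I_{m,k}.
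\]
\end{lemma}

Summing over the phases bounds the total gap and describes the system at time $t_K$.

\begin{lemma}\label{lem:state}
On $\mathcal E$:
\begin{enumerate}
\item $p_m^u-p_m^*$ and $p_m^*-p_m^l$ lie in $[\alpha,2\alpha]$ for all $m$.
\item $\int_0^TG(\bm P(t))\,dt=O(\alpha^2)$.
\item $X(t_K)=t_K\,s(\p^*)+o(\alpha)$ and $\hat X=X(t_K)+o(\alpha^2)$.
\end{enumerate}
\end{lemma}

It remains to control $X(T)$.

\subsection{Sufficient Capacity}
When $z^*=0$, leftover stock costs nothing in Lemma~\ref{lem:regret}, and only excess demand matters. The markup $\alpha$ more than makes up for any overselling during the learning phases.

\begin{proposition}\label{prop:suff}
If $z^*=0$, then $X(T)\ge0$ on $\mathcal E$.
\end{proposition}

\subsection{Insufficient Capacity}
When $z^*>0$, both signs of $X(T)$ are costly. The slacks of $\p^l$ and $\p^u$ have opposite signs and are of order $\alpha$, while the imbalance to be corrected is $o(\alpha)$. The mixture \eqref{eq:theta} is therefore feasible, and only estimation error remains.

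\begin{proposition}\label{prop:insuff}
If $z^*>0$, then $|X(T)|=O(\alpha^2)$ on $\mathcal E$.
\end{proposition}

Together these results give the main theorem of \citet{cg}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:demand} and~\ref{asp:range} hold, and let $\delta>0$. With $\epsilon=\delta/18$, the algorithm of Section~\ref{sec:alg} satisfies
\[
R_n^\pi\le C(\log n)^{2+\delta}n^{-1/2}\qquad\text{for all }n\ge3,
\]
where $C$ does not depend on $n$.
\end{theorem}

\begin{proof}
The quantity in brackets in Lemma~\ref{lem:regret} is always $O(1)$, since $G$ and $s$ are bounded. On $\mathcal E$ it is $O(\alpha^2)$, by Lemma~\ref{lem:state} and Propositions~\ref{prop:suff} and~\ref{prop:insuff}. By Lemma~\ref{lem:event},
\[
J^DR_n^\pi\le O(\alpha^2+n^{-1}+n^{-1/2})=O(\ell^{2+18\epsilon}n^{-1/2}).
\]
Enlarging $C$ covers the finitely many small values of $n$.
\end{proof}

\section{Discussion}
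\subsection{Comparison with the Original Proof}
Chen and Gallego work with the dual function $\max_{\p}L(\p,z)$ and its maximizers $\mathcal P_m(z)$. They use strong convexity of the former and Lipschitz continuity of the latter, and they carry the event $\mathcal P_m(Z_k)\subseteq I_{m,k}$ from phase to phase. The dual and primal estimators receive separate probabilistic analyses, which are then chained together (their Lemmas 3--5). Here one union bound and the chain \eqref{eq:chain} do this work. As a result, we do not need their assumption that $\mathcal P_m([0,\overline z])\subseteq[\underline p,\overline p]$, or the curvature bounds of their Remark~2.

Their Lemmas 6--8 bound the inventory by further tail and moment estimates, and each capacity regime has its own regret calculation. In our proof these steps become sums of errors already bounded on $\mathcal E$, followed by one use of Lemma~\ref{lem:regret}. We also find that $\theta$ is bounded away from $0$ and $1$. This confirms that the two tests of phase $K$ fit within the durations prescribed by \eqref{eq:theta}.

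\subsection{The Dual Grid in the First Phase}\label{sec:grid}
Chen and Gallego give the dual grid about $\ell^\epsilon\Delta_k/\Delta_{k+1}$ cells, and they state and use the bound $h_k$ on its spacing. For $k\ge2$ the bound follows from the count, because $Z_k$ has length at most $\ell^{-2\epsilon}\Delta_k$. But $Z_1$ has length $\overline z$, so there the count gives a spacing of order $\ell^{-\epsilon}\Delta_2$, much larger than the length of $Z_2$. If $z^*=\overline z/2$ and the number of cells is odd, then $z^*$ is the midpoint of a cell, and for large $n$ the interval $Z_2$ misses it whatever the data. Their Lemma~3 would then fail.

We have therefore taken the spacing as the definition. It is achieved by using $\ell^{2\epsilon}$ times as many dual points in phase~1. It is also achieved by minimizing over $Z_k$ exactly, which they allow in a footnote. Either choice only refines an offline computation, and Theorem~\ref{thm:main} covers both.

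\appendix
\section{Table of Notations}\label{app:notation}
\begin{center}
\begin{tabular}{lll}
\toprule
Here & Meaning & In \citet{cg}\\
\midrule
$L$ & Lagrangian per unit of time & $L/T$\\
$I_{m,k}$, $Z_k$ & price and dual intervals & $[\underline p_m^{(k)},\overline p_m^{(k)}]$, $[\underline z^{(k)},\overline z^{(k)}]$\\
$\Delta_k$, $\ell^{-2\epsilon}\Delta_k$ & their nominal lengths & $\bar\Delta^{(k)}$, $\bar\Delta_z^{(k)}$\\
$\tau_k$, $N_k+1$ & phase length, number of tests & $\tau^{(k)}$, $N^{(k)}+1$\\
$h_k$ & order of both grid spacings & the bound on $\delta_m^{(k)}$, $\delta_z^{(k)}$\\
$\hat p_m$, $\hat z$ & estimators in phase $k$ & $p_m^{(k)*}$, $z^{(k)*}$\\
$\hat s(\p^l)$, $\hat s(\p^u)$ & estimated slacks in phase $K$ & $c/T-D_l^{(K)}/n$, $c/T-D_u^{(K)}/n$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
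Put $\lambda_m=d_m(p_m)$. By \eqref{eq:kkt},
\[
G(\p)=\sum_m\big[r_m(\lambda_m^*)+r_m'(\lambda_m^*)(\lambda_m-\lambda_m^*)-r_m(\lambda_m)\big].
\]
By Taylor's theorem, the $m$th term lies between $\frac{M_3}2(\lambda_m-\lambda_m^*)^2$ and $\frac{M_4}2(\lambda_m-\lambda_m^*)^2$. Raising $p_m$ by $x$ lowers $\lambda_m$, and raises $s$, by an amount between $x/M_2$ and $M_2x$. This gives part~1. It also gives parts~2 and~3, because $s(\p^*)\ge0$, with equality when $z^*>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
A counting process $Y$ with bounded intensity $\mu(t)$ satisfies $\E\int_0^T H\,dY=\E\int_0^T H\mu\,dt$ for bounded predictable $H$, and $\E[(Y(T)-\int_0^T\mu\,dt)^2]=\E\int_0^T\mu\,dt$ \citep{bremaud1981}. By the first formula and \eqref{eq:id}, serving every request would earn an expected revenue of
\[
n\,\E\int_0^TL(\bm P(t),0)\,dt=nJ^D-n\,\E\Big[\int_0^TG(\bm P(t))\,dt+z^*X(T)\Big].
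\]
The real system loses at most $(S(T)-nc)^++1$ requests, each worth at most $p_\infty$. The intensity of $S$ integrates to $nc-nX(T)\le nMM_1T$. Hence $W\triangleq S(T)-nc+nX(T)$ has $\E|W|\le\sqrt{nMM_1T}$ by the second formula. The lemma follows from $(S(T)-nc)^+\le nX(T)^-+|W|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Bernstein's inequality for a Poisson variable $Y$ with mean $\mu$ states that $\PR(|Y-\mu|\ge x)\le2\exp\big(-\frac{x^2}{2(\mu+x)}\big)$ for $x>0$; see, e.g., \citet{canonne}.

Fix a type and a test of length $u$. In phase $k<K$ we have $\ell/(nu)\le3h_k^4$ by \eqref{eq:length}. In phase $K$ we have $\ell/(nu)=\ell^{1+\epsilon}/n\le\alpha^4$. In both cases $\ell\le nu$. Given the history at the start of the test, the number of requests is Poisson with mean at most $M_1nu$. Take $x=A\sqrt{nu\ell}\le Anu$. The error of the estimate then exceeds $A\sqrt{\ell/(nu)}$ with probability at most
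\[
2\exp\Big(-\frac{A^2\ell}{2(M_1+A)}\Big)\le\frac2{n^2}.
\]
There are $M$ types and at most $3Kn^{1/10}\ell^{3\epsilon}+2\le n$ tests, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
We use induction on $k$. For large $n$, Assumption~\ref{asp:range} gives
\begin{equation}\label{eq:base}
z^*\in[0,\overline z],\qquad[p_m^*-\ell^{-\epsilon},\,p_m^*+\ell^{-\epsilon}]\subseteq[\underline p,\overline p],
\end{equation}
which is the case $k=1$. Assume the claim for some $k<K$, and write $h=h_k$. On $\mathcal E$ we have $|\hat L-L|=O(h^2)$ uniformly on the grids. We compare $\hat z$ and $\hat{\p}$ with a dual grid point $z_0$ and a grid vector $\q$.

Choose $z_0$ within $O(h)$ of $z^*$. If $z^*=0$, it is the left endpoint of $Z_k$, and we take $z_0=0$. In either case $(z_0-z^*)s(\p^*)=0$ by \eqref{eq:kkt}. So \eqref{eq:id} and Proposition~\ref{prop:shape} give, for every $\p$,
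\begin{equation}\label{eq:upper}
L(\p,z_0)-L^*\le-\kappa\|\p-\p^*\|^2+O(h)\|\p-\p^*\|\le O(h^2).
\end{equation}

The price grids have spacing $O(h)$, and by the induction hypothesis the price intervals extend at least $\ell^{-\epsilon}\Delta_k\ge\ell^{2\epsilon}h$ on both sides of $\p^*$. Hence there is a grid vector $\q$ with $\|\q-\p^*\|=O(h)$ such that, for all $m$,
\[
q_m\ge p_m^*+h\ \text{ if }\hat z\ge z^*,\qquad q_m\le p_m^*-h\ \text{ if }\hat z<z^*.
\]
In the second case $z^*>0$. In both cases, \eqref{eq:id} and Proposition~\ref{prop:shape} give
\begin{equation}\label{eq:lower}
L(\q,\hat z)-L^*\ge\kappa h\,|\hat z-z^*|-O(h^2).
\end{equation}

By the definition \eqref{eq:est} of the estimators,
\begin{equation}\label{eq:chain}
\hat L(\q,\hat z)\le\hat L(\hat{\p},\hat z)\le\max_{\p}\hat L(\p,z_0).
\end{equation}
Applying \eqref{eq:lower} and \eqref{eq:upper} to the two ends gives $\kappa h|\hat z-z^*|\le O(h^2)$, so $|\hat z-z^*|=O(h)$. The first inequality in \eqref{eq:chain}, expanded by \eqref{eq:id}, then gives
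\[
\kappa\|\hat{\p}-\p^*\|^2\le G(\hat{\p})\le G(\q)+(\hat z-z^*)\big(s(\hat{\p})-s(\q)\big)+O(h^2)\le O(h)\|\hat{\p}-\p^*\|+O(h^2),
\]
so $\|\hat{\p}-\p^*\|=O(h)$.

The induction hypothesis contains no unspecified constant, so the constants above are the same in every phase. Since $h=\ell^{-3\epsilon}\Delta_{k+1}$, for large $n$ we get
\[
|\hat z-z^*|\le\tfrac12\ell^{-2\epsilon}\Delta_{k+1},\qquad\|\hat{\p}-\p^*\|+\ell^{-\epsilon}\Delta_{k+1}\le\tfrac12\Delta_{k+1}.
\]
Thus the new intervals contain the required points before they are intersected with $[0,\overline z]$ and $[\underline p,\overline p]$. By \eqref{eq:base}, they still do afterwards.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
By Lemma~\ref{lem:intervals}, $p_m^*$ lies in $I_{m,K}$, whose length is at most $\Delta_K\le\alpha$. Also $p_m^*\pm2\alpha\in[0,p_\infty]$, so no projection occurs. This proves part~1.

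In phase $k<K$, Lemma~\ref{lem:intervals} gives $\|\bm P(t)-\p^*\|=O(\Delta_k)$. By \eqref{eq:sched},
\begin{equation}\label{eq:square}
\int_0^{t_K}\|\bm P(t)-\p^*\|^2\,dt=o(\alpha^2).
\end{equation}
In phase $K$ we have $\|\bm P(t)-\p^*\|\le2\alpha$. Part~2 now follows from Proposition~\ref{prop:shape}.

By \eqref{eq:square} and the Cauchy--Schwarz inequality,
\[
|X(t_K)-t_K\,s(\p^*)|\le\kappa^{-1}\int_0^{t_K}\|\bm P(t)-\p^*\|\,dt=o(\alpha).
\]
Finally, the tests of the learning phases partition $[0,t_K]$. A test of $\p$ of length $u$ contributes $u\,\hat s(\p)$ to $\hat X$ and $u\,s(\p)$ to $X(t_K)$. On $\mathcal E$, therefore, $|\hat X-X(t_K)|\le2AM\sum_{k<K}\tau_kh_k^2$. This is $o(\alpha^2)$ by \eqref{eq:sched}, since $h_k\le\Delta_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
By Lemma~\ref{lem:intervals}, $0\in Z_K$, so the firm posts $\p^u$ throughout phase $K$. Lemma~\ref{lem:state} and Proposition~\ref{prop:shape} give $s(\p^u)\ge\kappa\alpha$. Since $s(\p^*)\ge0$, Lemma~\ref{lem:state} also gives $X(t_K)\ge-o(\alpha)$. As $t_K=o(1)$, we conclude that $X(T)\ge(T-t_K)\kappa\alpha-o(\alpha)\ge0$.
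\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:insuff}]
The interval $Z_K$ contains $z^*$ and has length at most $\alpha<z^*$. So $0\notin Z_K$, and the firm runs the two tests. Since $s(\p^*)=0$, Lemma~\ref{lem:state} and Proposition~\ref{prop:shape} show that $s(\p^u)$ and $-s(\p^l)$ lie in $[\kappa\alpha,2\alpha/\kappa]$ and that $\hat X=o(\alpha)$. On $\mathcal E$, the two estimated slacks are within $O(\alpha^2)$ of the true ones. Solving \eqref{eq:theta},
\[
\theta=\frac{\hat s(\p^u)+\hat X/(T-t_K)}{\hat s(\p^u)-\hat s(\p^l)}=\frac{s(\p^u)}{s(\p^u)-s(\p^l)}+o(1).
\]
Thus $\theta$ and $1-\theta$ are both at least $\kappa^2/4-o(1)$. Both prescribed durations exceed $\ell^{-\epsilon}$, so the schedule is carried out, and
\[
X(T)=X(t_K)+(T-t_K)\big(\theta\,s(\p^l)+(1-\theta)\,s(\p^u)\big).
\]
Subtracting \eqref{eq:theta} gives $|X(T)|\le|X(t_K)-\hat X|+O(\alpha^2)$, which is $O(\alpha^2)$ by Lemma~\ref{lem:state}.
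\end{proof}

\end{document}
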